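# Maximum flow in planar networks by turning faces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the three results of Itai and Shiloach on networks with a given planar representation. If the source and the terminal share a face, a maximum flow can be found in O(n log n) time. In any planar network a flow of prescribed value can be found, or shown not to exist, in O(n² log n) time. The latter bound also holds for finding a minimum cut, and here the network need not be undirected. The space is O(n). All three results follow from one four-step algorithm and one invariant. No shortest path theory is used, and the Max Flow-Min Cut theorem is not assumed.

**Key words.** network flow, minimum cut, planar graph

## 1. Introduction

**1.1. Basics.** A *planar network* consists of a graph G drawn in the plane, two distinct vertices s and t, and a real capacity c(e) ≥ 0 for every edge e. The input graph has n vertices and no loops or multiple edges, so it has O(n) edges. We may assume that it is connected when directions are ignored.

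Every edge e is paired with a *reverse* ē, drawn along the same arc. An undirected edge is such a pair with equal capacities. In a directed network we give each edge a new reverse of capacity zero. For a function h and a set of edges C, write h(C) for the sum of h over C.

A real function h on the edges is a *pseudo-flow* if:

(a) h(ē) = −h(e) for every edge e;

(b) the sum of h over the edges leaving v is zero for every vertex v ≠ s, t.

The corresponding sum at s is the *value* |h|. A *flow* is a pseudo-flow f with f ≤ c. An edge is *saturated* if f(e) = c(e).

Let C be the set of edges leaving a vertex set X. It is an *(s,t)-cut* if s ∈ X and t ∉ X. Summing over the vertices of X gives

$$
h(C)=\begin{cases}|h| & \text{if } s\in X,\ t\notin X,\\ -|h| & \text{if } t\in X,\ s\notin X,\\ 0&\text{otherwise.}\end{cases}\tag{1}
$$

Thus |f| ≤ c(C) for every flow f and every (s,t)-cut C. If f saturates all the edges of C, then f is a maximum flow and C is a minimum cut.

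Let left(e) and right(e) be the faces on the two sides of e. They may coincide. A *ring* is a cyclic sequence of edges e₁, …, e_k (k ≥ 1) with distinct right faces, such that left(e_i) = right(e_{i+1}) for all i modulo k. We use two elementary properties of connected plane graphs.

(P1) The edges having a given face on their right form a closed walk.

(P2) A ring, unless it is a pair e, ē, is the set of edges leaving some vertex set X.

Property (P2) is the duality of cycles and cuts. Draw a simple closed curve through the faces of the ring, crossing each e_i from right to left and meeting G nowhere else. The tails of the e_i all lie on one side of the curve, and X is the set of vertices on that side.

**1.2. Results.** Ford and Fulkerson [4] found a maximum flow in an *(s,t) planar* network, one in which s and t share a face, by repeatedly saturating the uppermost path. Itai and Shiloach [7] implemented this method in O(n log n) time. With two further algorithms they found a flow of prescribed value in a directed planar network [7, §3] and a minimum cut in an undirected one [7, §4], each in O(n² log n) time.

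Later treatments rest largely on shortest paths in the dual graph. Hassin [5] obtained the first result by taking differences of dual distances. Venkatesan (see [3]) reduced the second to a shortest path problem with negative lengths. Johnson and Venkatesan [8] found a maximum flow in any planar network in O(pn log n) time, where p is the number of edges of a path joining s to t. Borradaile and Harutyunyan [1] gave another approach with the same dependence on p. Borradaile and Klein [2] reached O(n log n) with dynamic trees, and Erickson [3] simplified their analysis by means of parametric shortest paths and a covering space. The (s,t) planar case can be solved in linear time [6].

None of the time bounds below is therefore new. The contribution is the proof. In §2 we obtain the O(pn log n) bound from three lemmas of a few lines each. They involve no distances, spanning trees, ordering of paths or rule for breaking ties. In §3 the three results of [7] are deduced, and the proof of the first is compared with Hassin's. The Appendix removes multiplication and division from the algorithm.

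Several ingredients are borrowed. Pushing flow until a bottleneck appears and then going around it is the idea of [4]. The initial path and the modified capacities of §2.3 come from [7]. Read in the dual, as in [3], our algorithm is a relative of the parametric shortest path algorithms of Karp and Orlin [9] and of Young, Tarjan and Orlin [11]. Those maintain a shortest path tree and update a subtree at each step, whereas we update a single face. The proof of Lemma 2.2 adapts the familiar argument that a cycle of parent pointers in a shortest path computation is negative (see [10, Chap. 7]).

**1.3. Data structures.** The planar representation is part of the input. From it we list, in linear time, the edges having each face on their right. The only other structure is a priority queue with O(log n) time per operation. Arithmetic operations and comparisons take unit time.

## 2. Maximum flow algorithm on planar networks

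**2.1. The face turning algorithm.** Fix a simple path P from s to t, and let p be its number of edges. Edges of capacity zero are allowed in P. Let π be the pseudo-flow which is 1 on the edges of P, −1 on their reverses and 0 elsewhere.

The algorithm keeps a flow f and an integer pseudo-flow g of value 1, along which further flow is sent. To *turn* a face φ is to subtract 1 from g(e) and add 1 to g(ē) for every edge e with right(e) = φ. By (P1), g remains an integer pseudo-flow of value 1. If we start from g = π and turn each face φ exactly w(φ) times, then

$$
g(e)=\pi(e)+w(\mathrm{left}(e))-w(\mathrm{right}(e)).\tag{2}
$$

Each face also remembers the edge which caused its latest turn. This edge is its *gate*.

**ALGORITHM T.**

1. Initialize: set f = 0, g = π and w = 0. No face has a gate.
2. Among the edges with g(b) > 0, choose a *bottleneck* b minimizing θ = (c(b) − f(b))/g(b). Set f = f + θg. Make b the gate of right(b), replacing any previous gate.
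3. Turn right(b) and increase w(right(b)) by 1.
4. If w(right(b)) = p + 1, stop. Otherwise go to 2.

Since |g| = 1, Step 2 always has an edge to choose. By the choice of b we have θ ≥ 0, and f remains a flow. No face is turned more than p + 1 times, so the algorithm stops.

For example, draw s on the left, t on the right, u on top and v at the bottom. Let s→u, u→t, u→v, s→v, v→t have capacities 3, 1, 1, 2, 4, and let P = (s, u, t).

| Iteration | g is one unit along | θ | Bottleneck | Face turned |
|---|---|---|---|---|
| 1 | (s, u, t) | 1 | u→t | utv |
| 2 | (s, u, v, t) | 1 | u→v | suv |
| 3 | (s, v, t) | 2 | s→v | exterior |

The three gates now form a ring, which is a saturated cut of capacity 4. The four remaining iterations have θ = 0. In general g need not be a path, and we make no attempt to keep it one.

**2.2. A validity proof of Algorithm T.**

**LEMMA 2.1.** *At all times, every gate e is saturated and satisfies g(e) ≥ 0.*

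*Proof.* At the end of the Step 2 which chooses e, this edge is saturated, and g(e) ≥ 1 because g is integral. By (2), only a turn of right(e) can lower g(e), and it does so by at most 1. One such turn follows at once, and any further one is preceded by a fresh choice of the gate of right(e). Until that choice g(e) ≥ 0, and hence f(e) does not decrease. Q.E.D.

**LEMMA 2.2.** *Every ring C of gates is an (s,t)-cut.*

*Proof.* Consider the end of the latest Step 2 which chose an edge b of C. At that moment g(b) > 0, and the other edges of C were already gates. By Lemma 2.1, g(C) > 0. Hence C is not a pair e, ē, and by (P2) it is the set of edges leaving some X. Since |g| = 1, (1) gives s ∈ X and t ∉ X. Q.E.D.

**LEMMA 2.3.** *When the algorithm stops, there is a ring of gates.*

*Proof.* Start at the face φ₀ with w(φ₀) = p + 1. As long as φ_{i−1} has a gate e_i, pass to φ_i = left(e_i). If a face is repeated, the first repetition closes a ring. Otherwise the e_i are distinct, and we reach a face φ_k without a gate, so that w(φ_k) = 0. Then Lemma 2.1 and (2) give

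$$
0\le\sum_{i=1}^k g(e_i)=\sum_{i=1}^k\pi(e_i)+w(\varphi_k)-w(\varphi_0)\le p-(p+1),
$$

a contradiction. Q.E.D.

Thus the final flow saturates an (s,t)-cut, and we have:

**THEOREM 2.1.** *Algorithm T ends with a maximum flow, and the ring of Lemma 2.3 is a minimum (s,t)-cut.*

**2.3. The complexity of Algorithm T.**

**THEOREM 2.2.** *Given a planar network and a simple (s,t)-path of p edges, a maximum flow and a minimum (s,t)-cut can be found in O(pn log n) time and O(n) space.*

*Proof.* Store f in the form f = a + λg, where λ = |f|. Initially a = 0 and λ = 0. Keep the edges with g(e) > 0 in a priority queue, ordered by the *modified capacity*

$$
M(e)=\frac{c(e)-a(e)}{g(e)}=\lambda+\frac{c(e)-f(e)}{g(e)}.
$$

Step 2 takes an edge b of least modified capacity and sets λ = M(b). It changes neither a nor g, so the queue is unaffected.

In Step 3, whenever g(e) changes by ±1, we change a(e) by ∓λ, which preserves f. We then insert, delete or update e in the queue. Every edge has one right face, and this face is turned at most p + 1 times. Hence there are O(pn) such changes in all, each taking O(log n) time.

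At the end, computing f = a + λg and following the gates to a ring takes O(n) time. Only a constant amount of data is stored for each edge and face. Q.E.D.

## 3. The results of Itai and Shiloach

**3.1. Finding a maximum flow in an (s,t) planar network.**

**COROLLARY 3.1.** *If s and t lie on a common face, a maximum flow can be found in O(n log n) time and O(n) space.*

*Proof.* Inside that face draw a new edge e₀ from s to t and its reverse, both of capacity zero. (A parallel edge does no harm in §2.) Apply Theorem 2.2 with P consisting of e₀ alone. Q.E.D.

In this case the algorithm may be stopped earlier, and Lemma 2.3 is not needed. The first face turned is right(e₀). By (2), from then until left(e₀) is turned, every bottleneck has a turned face on its left and an unturned face on its right. So no gate is replaced. Once left(e₀) has a gate, the gates lead back from it to right(e₀), and e₀ closes a ring.

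The computation is then Dijkstra's algorithm in the dual graph, as in [5]. Hassin's proof invokes the correctness of a shortest path algorithm and then converts the distances into a flow. Here f is a flow by construction, and Lemma 2.1 takes the place of the shortest path theory. A reader who takes that theory for granted will find the two proofs of Corollary 3.1 similar in length. The present one assumes less, and it also yields the next two corollaries with no further argument about planarity.

**3.2. Finding a flow of prescribed value.**

**COROLLARY 3.2.** *Given a planar network and D > 0, one can find a flow of value D, or determine that none exists, in O(n² log n) time and O(n) space.*

*Proof.* Find any simple (s,t)-path P, so that p < n, and run Algorithm T. If some Step 2 would make |f| ≥ D, use θ = D − |f| in that step and stop. The result is a flow of value D. If this never happens, then by Theorem 2.1 the maximum value is less than D. Q.E.D.

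The time is in fact O(pn log n), which is the finer bound in the proof of [7, Theorem 3.1].

**3.3. Finding a minimum cut.**

**COROLLARY 3.3.** *In a directed or undirected planar network, a minimum (s,t)-cut and a maximum flow can be found in O(n² log n) time and O(n) space.*

*Proof.* Apply Theorem 2.2 to any simple (s,t)-path. Q.E.D.

## 4. Conclusions

The three algorithms of [7] can be replaced by one rule: push flow until an edge is saturated, and turn the face on its right. The rule is valid because the last edge to cause a turn of each face remains saturated. Planarity enters only through (P1), (P2) and the linear number of edges.

The directed case of Corollary 3.3, left open in [7] and long since settled, needs no additional argument. The method as analyzed here does not reach the faster bounds of [2] and [6].

## Appendix. Avoiding multiplication and division

The algorithms of [7] only add, subtract and compare real numbers. To meet the same restriction, modify Step 2 as follows. If some edge b has g(b) ≥ 2, make it the gate of right(b) and leave f unchanged. Otherwise perform the original Step 2, in which all denominators are now 1.

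**THEOREM A.1.** *Theorems 2.1 and 2.2 and Corollaries 3.1–3.3 hold for the modified algorithm, which needs only additions, subtractions and comparisons.*

*Proof.* As in Lemma 2.1, every gate e has g(e) ≥ 0, and after the turn which follows its choice, g(e) does not decrease until the gate is chosen afresh. A gate with g(e) = 0 was therefore chosen with g(e) = 1, that is, by the original Step 2, and it has remained saturated.

Lemmas 2.2 and 2.3 use only the inequality g(e) ≥ 0, so they still hold. Let C be the final ring. At the moment considered in Lemma 2.2, (1) gives g(C) = 1. Hence g(b) = 1, and g vanished on the other edges of C. So all of C was saturated at that moment. The value of f could not increase afterwards, and therefore f has not changed since. This proves Theorem 2.1.

In the implementation, an edge with g(e) = 1 has the key c(e) − a(e). Edges with g(e) ≥ 2 go to the front of the queue, and choosing one leaves λ unchanged. By (2), |g(e)| ≤ p + 2, so the final values a(e) + λg(e) require O(pn) additions and subtractions in all. The corollaries follow as before. Q.E.D.
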